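# Pricing a Probabilistic Robustness Guarantee for Crowdsensing with State-Dependent Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In chance-constrained crowdsensing, a task owner posts bids and must meet a sensing requirement with probability $\beta=1-\epsilon$. We ask what the permission to fail is worth, and how it is used, when bids may react to earlier outcomes. Bidding functions are assumed smooth and convex, with bids ranging from zero to one that secures the slot. The owner can always toss a $\beta$-coin and then either meet the requirement surely or do nothing. We prove that, for every requirement and horizon, no policy improves on this by more than $\bar\kappa H(\beta)$. Here $H$ is the binary entropy and $\bar\kappa$ is an explicit constant of the bidding functions. For every time-independent bidding function this constant is best possible, and we determine the long-horizon limit of the improvement under a soft chance constraint. If that function is also bounded below by a power and $\beta\ge1/2$, a failing run of the optimal policy delivers only $O(\ln(1/\epsilon))$ slots in expectation, however long the task is.

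## 1. Introduction

A crowdsensing owner does not control who takes part. It can only offer a reward, and a higher reward makes it more likely that a time slot attracts enough participants. Qu et al. (2016) formulate the resulting problem as payment minimization under chance constraints. Their soft constraint asks that, with probability at least $\beta$, a fraction $\alpha$ of the $T$ slots succeed.

Their policies fix all bids in advance. They remark in their Section 5.4 that the optimal policy is in general state dependent, but they do not analyze it. With fixed bids, the tolerance $\epsilon=1-\beta$ sets a safety margin of order $\sqrt T$, and a failure is a near miss. It is much less clear what the tolerance does once bids can react.

We therefore ask: *how much does a state-dependent owner save by being allowed to fail, and what does it deliver when it fails?* Let $W$ be the least expected payment that meets the requirement surely, and let $V(\beta)$ be the least that meets it with probability $\beta$. Cancelling the task at random gives $V(\beta)\le\beta W$. An owner who watches the outcomes can do better by giving up on unlucky runs. Since luck accumulates on the scale $\sqrt T$, one might expect this extra saving to grow with $T$. It does not.

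Under the assumptions of Section 3, our contributions are the following.

- **An entropy bound.** For every requirement, every horizon and time-varying bidding functions,
$$0\le \beta W-V(\beta)\le\bar\kappa H(\beta).$$
The constant $\bar\kappa$ is obtained from a scalar equation for a single slot (Theorem 1).
- **The best constant.** For the soft constraint with time-independent data, $\beta W-V(\beta)$ converges as $T\to\infty$. We identify the limit and deduce that $\bar\kappa$ cannot be lowered for any bidding function (Theorem 2). Also, the ratio of the state-dependent optimum to the state-independent one tends to $\beta$.
- **Failure is almost total.** In the same setting, suppose that $\beta\ge1/2$ and that the bidding function is bounded below by a power. Given failure, the optimal policy delivers $O(\ln(1/\epsilon))$ slots in expectation, uniformly in $T$. We find the leading constant as $T\to\infty$ and then $\epsilon\to0$ (Theorem 3). The best state-independent policy delivers $\alpha T-O(\sqrt T)$ slots given failure.

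Section 2 discusses earlier work and Section 3 gives the model. Section 4 treats general requirements and Section 5 treats the soft constraint. Section 6 evaluates an example and Section 7 concludes. The longer proofs are in the appendices.

## 2. Related Work

The payment model and the chance constraints are those of Qu et al. (2016). Their bound on the gap between a constant bid and the optimum grows linearly in $T$. Derman et al. (1974) study sequential and nonsequential investment in $k$-out-of-$n$ systems. There the budget must hold on every run, so quitting one run releases no money for the others.

Treating a chance constraint by a multiplier and a scalar search is standard (Altman 1999, Ono et al. 2015), and Lemma 1 is an instance. Randomizing between a safe policy and a cheap one is also known in chance-constrained control (Schmid et al. 2023). In dynamic pricing, fixed prices lose $O(\sqrt T)$ against the deterministic relaxation (Gallego and van Ryzin 1994), and re-solving loses $O(\ln T)$ (Jasin 2014, Wang and Wang 2022). Lemma 4 adapts these arguments.

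Several other tools are borrowed. Our constant is a reciprocal Cramér–Lundberg adjustment coefficient, which is also the riskiness index of Aumann and Serrano (2008). Exponentiated value functions add exactly when control costs are relative entropies (Todorov 2009), and Lemma 2 is a one-sided counterpart for the present costs. Our limiting equation describes an integrated discrete shock profile (Jennings 1974). Section 5.4 combines conditioning with the entropy chain rule, as Marton (1986) does. Its tilted success rate is familiar from random walks conditioned on ruin (Asmussen 1982).

To our knowledge, the horizon-free entropy bound, its best constant, and the description of the failing runs are new.

## 3. Model

Consider one location and slots $t=1,\dots,T$. The bid $b_t(\rho)$ makes slot $t$ succeed with probability $\rho\in[0,1]$. On success the owner pays this bid to each of $r_t$ participants, and otherwise it pays nothing. The expected payment in the slot is
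$$f_t(\rho)=r_t\,\rho\, b_t(\rho).$$

Throughout, $b_t\in C^2[0,1]$ is convex and strictly increasing, with $b_t(0)=0$. Hence $f_t(0)=f_t'(0)=0$, and $f_t''>0$ on $(0,1]$. For such an $f$, the conjugate $f^*(y)=\max_{\rho\in[0,1]}\{\rho y-f(\rho)\}$ is $C^1$, and its derivative is the unique maximizer.

**Definition 1 (Policy).** Let $X_t$ be the indicator that slot $t$ succeeds. A policy chooses $\rho_t$ from $X_1,\dots,X_{t-1}$ and a private random seed. Given these, $X_t=1$ with probability $\rho_t$. The policy is *state independent* if every $\rho_t$ is a constant.

**Definition 2 (Requirement).** A requirement is a nonempty set $A\subseteq\{0,1\}^T$ not containing the zero vector. A run *fails* if $(X_1,\dots,X_T)\notin A$.

**Definition 3 (Risk Coefficient).** For $\alpha\in(0,1)$, put $\mu=f'(\alpha)$ and $g=\alpha\mu-f(\alpha)=f^*(\mu)$, so that $0<g<\mu$. Let $\xi$ equal $\mu-g$ with probability $\alpha$, and $-g$ otherwise. The risk coefficient $\kappa_f(\alpha)$ is the positive solution $\kappa$ of
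$$\mathbb E e^{-\xi/\kappa}=\alpha e^{-(\mu-g)/\kappa}+(1-\alpha)e^{g/\kappa}=1. \tag{1}$$
We write $\bar\kappa=\max_t\sup_{0<\alpha<1}\kappa_{f_t}(\alpha)$.

The function $\theta\mapsto\mathbb Ee^{-\theta\xi}$ is strictly convex, has slope $-f(\alpha)<0$ at zero, and tends to infinity. So (1) has exactly one positive solution, and $\mathbb Ee^{-\xi/\kappa}<1$ for every larger $\kappa$.

Let $D(x\|\rho)$ be the relative entropy between Bernoulli laws, and let $H(\beta)=-\beta\ln\beta-\epsilon\ln\epsilon$. Define the *tilted rate*
$$a=\alpha e^{-(\mu-g)/\kappa_f(\alpha)}<\alpha.$$
By (1), $1-a=(1-\alpha)e^{g/\kappa_f(\alpha)}$. Therefore
$$D(x\|\alpha)=D(x\|a)+\frac{g-\mu x}{\kappa_f(\alpha)}\qquad(0\le x\le1). \tag{2}$$
With $K=\max_x x(1-x)f''(x)$, comparing second derivatives in $x$ gives
$$f(x)-f(\rho)-f'(\rho)(x-\rho)\le K\,D(x\|\rho). \tag{3}$$
At $x=a$ and $\rho=\alpha$, the left side equals $f(a)+\kappa_f(\alpha)D(a\|\alpha)$. Thus $\kappa_f(\alpha)\le K$, and $\bar\kappa$ is finite.

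## 4. Crowdsensing with a General Chance Constraint

### 4.1 Problem Statement

For a requirement $A$ and $\beta\in(0,1]$, we consider the following problem over all policies.

**PC1: State-Dependent Crowdsensing**
$$V(\beta)=\min\ \mathbb E\sum_{t=1}^T f_t(\rho_t)\quad\text{subject to}\quad \Pr\{(X_1,\dots,X_T)\in A\}\ge\beta .$$

The *sure payment* is $W=V(1)$.

### 4.2 Reformulation via a Terminal Prize

For $y_0,y_1\in[-\infty,\infty)$, with the convention $0\cdot\infty=0$, let
$$\mathcal B_t(y_0,y_1)=\max_{\rho\in[0,1]}\{(1-\rho)y_0+\rho y_1-f_t(\rho)\}.$$
This map is nondecreasing in both arguments. For finite arguments it equals $y_0+f_t^*(y_1-y_0)$.

Replace the constraint by a prize $\lambda$ for meeting $A$. Let $U_\lambda(h)$ be the best expected prize minus future payment after history $h$. Then $U_\lambda=\lambda\mathbf 1_A$ on complete histories, and before slot $t$,
$$U_\lambda(h)=\mathcal B_t\big(U_\lambda(h0),U_\lambda(h1)\big). \tag{4}$$
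The *$\lambda$-policy* uses the unique maximizer in (4). We omit $h$ when it is empty.

**Lemma 1.** *The function $\lambda\mapsto U_\lambda(h)$ is convex and $C^1$. Its derivative is the probability that the $\lambda$-policy meets $A$ from $h$. For each $\beta\in(0,1)$ there is a $\lambda>0$ whose policy meets $A$ with probability exactly $\beta$. This is the almost surely unique optimal policy of PC1, and $\lambda$ attains*
$$V(\beta)=\max_{\lambda\in\mathbb R}\{\lambda\beta-U_\lambda\}.$$

*Proof.* As a maximum of affine functions, $U_\lambda(h)$ is convex. Differentiating (4) gives the recursion for the probability of meeting $A$.

We have $U_\lambda=0$ for $\lambda\le0$, and $U_\lambda\ge\lambda-W$ for all $\lambda$. So the derivative takes the value $\beta$ at some $\lambda>0$, and that $\lambda$-policy pays $\lambda\beta-U_\lambda$. Every feasible policy pays at least this amount. Equality forces it to use the maximizer in (4) almost surely. ∎

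### 4.3 Performance Gap Analysis

Let $W(h)\in[0,\infty]$ be the sure payment from $h$, and call $Z(h)=\lambda-W(h)$ the *surplus*. The surplus also obeys recursion (4), with terminal value $\lambda$ on $A$ and $-\infty$ elsewhere. We compare the two solutions through
$$s_\kappa(z)=\kappa\ln(1+e^{z/\kappa}),\qquad s_0(z)=\max\{z,0\}.$$

**Lemma 2.** *For every $t$, every $\kappa\ge\bar\kappa$ and all $y_0,y_1\in[-\infty,\infty)$,*
$$\mathcal B_t\big(s_\kappa(y_0),s_\kappa(y_1)\big)\le s_\kappa\big(\mathcal B_t(y_0,y_1)\big).$$

*Proof.* First let $y_0,y_1$ be finite. For $c\in[0,1]$, put
$$y_i(c)=\kappa\ln(c+e^{y_i/\kappa}),\qquad B(c)=\mathcal B_t(y_0(c),y_1(c)).$$
If $\rho$ is the maximizer at $c$, then
$$\frac{d}{dc}e^{B(c)/\kappa}=(1-\rho)e^{(B(c)-y_0(c))/\kappa}+\rho\, e^{(B(c)-y_1(c))/\kappa}.$$
This equals $1$ if $\rho=0$, and $e^{-f_t(1)/\kappa}$ if $\rho=1$. If $0<\rho<1$, then $y_1(c)-y_0(c)=f_t'(\rho)$, and the derivative is the left side of (1) at $\alpha=\rho$. It is then at most $1$, because $\kappa\ge\kappa_{f_t}(\rho)$.

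Integration gives $e^{B(1)/\kappa}\le1+e^{B(0)/\kappa}$, which is the claim. Infinite arguments follow by a limit, since $\mathcal B_t=y_0$ when $y_1\le y_0$, and $\mathcal B_t=y_1-f_t(1)$ when $y_1\ge y_0+f_t'(1)$. ∎

**Lemma 3.** *For every real $\lambda$ and every history $h$,*
$$Z(h)\le U_\lambda(h)\le s_{\bar\kappa}(Z(h)). \tag{5}$$
*Moreover, the $\lambda$-policy fails from $h$ with probability at most $e^{1-Z(h)/\bar\kappa}$.*

*Proof.* Both inequalities hold on complete histories. They propagate backward by monotonicity of $\mathcal B_t$ and Lemma 2.

For the last claim, assume $W(h)<\infty$. The function $v(\lambda)=U_\lambda(h)-Z(h)$ is convex, and (5) gives $0\le v(\lambda)\le\bar\kappa e^{-Z(h)/\bar\kappa}$. By Lemma 1, the failure probability is
$$-v'(\lambda)\le v(\lambda-\bar\kappa)/\bar\kappa\le e^{1-Z(h)/\bar\kappa}.\qquad∎$$

**Theorem 1.** *For every horizon, every requirement and every $\beta\in(0,1)$,*
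$$0\le\beta W-V(\beta)\le\bar\kappa H(\beta).$$

*Proof.* Lemma 1 gives
$$\beta W-V(\beta)=\min_z\{U_{W+z}-\beta z\}. \tag{6}$$
Since $U_\lambda\ge0$, Lemma 3 gives $s_0(z)\le U_{W+z}\le s_{\bar\kappa}(z)$. Finally, $\min_z\{s_\kappa(z)-\beta z\}=\kappa H(\beta)$, attained at $z=\kappa\ln(\beta/\epsilon)$. ∎

Now take $L$ locations whose outcomes in a slot are independent given the bids. Let location $l$ have requirement $A^l$ and sure payment $W^l$. A separate chance constraint for each location gives $L$ copies of PC1, because outcomes elsewhere can be simulated by a private seed. A joint guarantee, such as the hard constraint of Qu et al., satisfies a bound that does not grow with $L$.

**Corollary 1.** *Let $\bar\kappa$ be maximized over the locations as well. The least payment that meets all the $A^l$ jointly with probability $\beta$ lies between $\beta\sum_lW^l-\bar\kappa H(\beta)$ and $\beta\sum_lW^l$.*

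*Proof.* One coin toss gives the upper bound. For the lower bound, let the owner handle the $TL$ slot–location pairs one at a time, in chronological order. This can only help it. By the simulation argument the sure payment is still $\sum_lW^l$, so Theorem 1 applies. ∎

## 5. Crowdsensing with Soft Chance Constraint

### 5.1 Problem Statement

From now on $f_t=f$ for all $t$, as in Section 5.4 of Qu et al. Fix $\alpha\in(0,1)$, and put $k=\lceil\alpha T\rceil$ and $S_t=X_1+\dots+X_t$.

**PC2: State-Dependent Crowdsensing with a Soft Chance Constraint**
$$V_T(\beta)=\min\ \mathbb E\sum_{t=1}^Tf(\rho_t)\quad\text{subject to}\quad\Pr\{S_T\ge k\}\ge\beta.$$

We use $\mu,g,\xi,a$ from Section 3 and write $\kappa=\kappa_f(\alpha)$. A history matters only through its state $(n,j)$, where $n$ slots remain and $j$ more successes are needed. Each step of a binary search for the prize in Lemma 1 therefore takes $O(Tk)$ evaluations of $f^*$ and its derivative.

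### 5.2 Properties of the Sure Payment

Let $W(n,j)$ be the sure payment at $(n,j)$, and put $\Delta_n(j)=W(n,j)-W(n,j-1)$.

**Lemma 4.** *For $1\le j\le n$, the difference $\Delta_n(j)$ is nonnegative and nondecreasing in $j$, and*
$$0\le W(n,j)-nf(j/n)\le\tfrac18(1+\ln n)\max f''. \tag{7}$$
*If $n\to\infty$ and $j/n\to\alpha$, then $\Delta_n(j)\to\mu$.*

*Proof.* Put $\psi(y)=y-f^*(y)$ and $\psi(\infty)=f(1)$. With $\Delta_n(0)=0$ and $\Delta_n(n+1)=\infty$, the recursion for $W$ yields
$$\Delta_{n+1}(j)=\psi(\Delta_n(j))+f^*(\Delta_n(j-1)).$$
Both $\psi$ and $f^*$ are nondecreasing and vanish at zero. The first claim follows by induction.

The lower bound in (7) is Jensen's inequality. For the upper bound, always set $\rho$ to the number of successes needed divided by the number of slots left. The successful slots then form a uniformly random $j$-subset. With $m$ slots left, $\rho$ has mean $j/n$ and variance at most $1/(4m)$. Apply Taylor's theorem and sum over $m$.

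Finally, $\Delta_n(j)$ lies between the left and right difference quotients of $W(n,\cdot)$ with step $\lfloor\delta n\rfloor$. Use (7), and let $n\to\infty$ and then $\delta\to0$. ∎

Let $Z_t$ be the surplus after $t$ slots. For $j<n$ we have $W(n-1,j)-W(n,j)=f^*(\Delta_{n-1}(j))$. Hence, for each fixed $t$ and on every run,
$$Z_t-Z_{t-1}=\mu X_t-g+o(1)\qquad(T\to\infty). \tag{8}$$

### 5.3 The Limiting Gap

In view of (8), define
$$(\mathcal Su)(z)=\mathcal B\big(u(z-g),\,u(z+\mu-g)\big).$$

**Lemma 5.** *There is exactly one function $u$ with $\mathcal Su=u$ and $s_0\le u\le s_{\bar\kappa}$. It is convex, and $U_{W(T,k)+z}\to u(z)$ locally uniformly as $T\to\infty$.*

*Proof.* See Appendix A. ∎

**Lemma 6.** *There are constants $c,C>0$ such that $ce^{-z/\kappa}\le u(z)-z\le Ce^{-z/\kappa}$ for all $z\ge0$.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *For every $\beta\in(0,1)$,*
$$\lim_{T\to\infty}\big[\beta V_T(1)-V_T(\beta)\big]=\Psi_\alpha(\beta):=\min_z\{u(z)-\beta z\}.$$
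*As $\epsilon\to0$,*
$$\Psi_\alpha(1-\epsilon)=\kappa_f(\alpha)\,\epsilon\ln(1/\epsilon)+O(\epsilon).$$
*Consequently, for every $f$, Theorem 1 with $f_t\equiv f$ is false for any constant smaller than $\bar\kappa$, even if only soft constraints are allowed.*

*Proof.* The expression minimized in (6) is at least $\min\{\beta,\epsilon\}|z|$, and its minimum is at most $\bar\kappa H(\beta)$. Its minimizers therefore stay bounded as $T\to\infty$. By Lemma 5 the minima converge, and every limit point of the minimizers minimizes $u(z)-\beta z$.

Put $\Lambda=\ln(1/\epsilon)$. By Lemma 6, the value of $u(z)-\beta z$ at $z=\kappa\Lambda$ is at most $\epsilon(\kappa\Lambda+C)$. For small $\epsilon$ this is below $u(0)$, so by convexity every minimizer is positive. At a positive point $z=\kappa\Lambda+y$, the value is at least $\epsilon(\kappa\Lambda+y+ce^{-y/\kappa})$. Hence every minimizer satisfies
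$$z=\kappa\Lambda+O(1), \tag{9}$$
and the minimum is $\kappa\epsilon\Lambda+O(\epsilon)$.

Thus $\Psi_\alpha(\beta)/H(\beta)\to\kappa_f(\alpha)$ as $\beta\to1$. Taking the supremum over $\alpha$ proves the last claim. ∎

**Corollary 2.** *Fix $\beta\in(0,1)$. Then $V_T(\beta)=\beta Tf(\alpha)+O(\ln T)$. An optimal state-independent policy pays $Tf(\alpha)+O(\sqrt T)$ and has $\mathbb E[S_T\mid S_T<k]\ge\alpha T-O(\sqrt T)$.*

*Proof.* The first claim follows from Theorem 1 and (7).

A state-independent policy has $\operatorname{Var}S_T\le T/4$. By Cauchy–Schwarz, conditioning on an event of probability $p$ moves the mean of $S_T$ by at most $\sqrt{T/(4p)}$. Feasibility thus forces $\mathbb ES_T\ge k-\sqrt{T/(4\beta)}$, and Jensen's inequality bounds the payment from below. For large $T$, the constant $\rho=k/T+1/\sqrt{4\epsilon T}$ is feasible by Chebyshev's inequality.

At an optimum the failure probability is exactly $\epsilon$. Conditioning on failure gives the last claim. ∎

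### 5.4 The Failing Runs

Assume now that
$$b(\rho)\ge c\rho^{d}\ \text{ on }[0,1]\quad\text{for some }c,d>0. \tag{10}$$
This holds if $b'(0)>0$. It also holds for the cubic bids in the simulations of Qu et al.

**Lemma 7.** *Assume (10) and fix $c_0>0$. Let $\lambda\ge c_0T$, and suppose that the $\lambda$-policy fails with probability $\epsilon'>0$ from a state $(n,j)$ with $n\le T$. Given failure, the expected number of further successes is at most $C(1+\ln(1/\epsilon'))$, where $C$ depends only on $f$ and $c_0$.*

*Proof.* See Appendix C. ∎

**Theorem 3.** *Assume (10). Let $M_T(\epsilon)=\mathbb E[S_T\mid S_T<k]$ under the optimal policy of PC2. There is a constant $C$, depending only on $f$ and $\alpha$, such that*
$$M_T(\epsilon)\le C\ln(1/\epsilon)\qquad\text{for all }T\text{ and all }0<\epsilon\le1/2.$$
*Moreover,*
$$\lim_{\epsilon\to0}\ \limsup_{T\to\infty}\left|\frac{M_T(\epsilon)}{\ln(1/\epsilon)}-\frac{a}{D(a\|\alpha)}\right|=0 .$$

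*Proof.* See Appendix D. ∎

The proof shows how the tolerance is spent. The owner starts with a surplus of about $\kappa\ln(1/\epsilon)$ and bids for the rate $\alpha$. On a failing run, the early slots succeed at the lower rate $a$. The surplus is exhausted after about $\ln(1/\epsilon)/D(a\|\alpha)$ slots, and little is collected afterwards.

## 6. Evaluation on an Example

Take a linear bidding function, scaled so that $f(\rho)=\rho^2$. Securing one slot then costs $1$, and $\bar\kappa\le K=1/2$. At $\beta=0.98$ we have $H(\beta)<0.1$. So for any requirement and any horizon, the optimal policy improves on the coin toss by less than $0.05$.

For the soft constraint with $\alpha=1/2$, we have $\mu=1$ and $g=1/4$. With $x=e^{-1/(4\kappa)}$, equation (1) reduces to $x^3+x^2+x=1$. This gives
$$\kappa\approx0.410,\qquad a\approx0.080,\qquad a/D(a\|\alpha)\approx0.194.$$
In the limit of Theorem 3, a failing run therefore delivers about $0.194\ln(1/\epsilon)$ of the $T/2$ promised slots.

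## 7. Conclusions

When bids can react and success can be bought, a chance constraint is worth one coin toss, up to a multiple of the entropy of that coin. We found the best multiple and showed that soft constraints approach it. Under the assumptions of Theorem 3, the cheapest way to honor a soft guarantee is to abandon a fraction $\epsilon$ of the tasks almost entirely. A client who needs useful data from failing runs must therefore require this separately. We have not determined the best constant for arbitrary requirements that couple several locations bidding simultaneously.

## Appendix A. Proof of Lemma 5

The operator $\mathcal S$ is monotone, commutes with adding constants, and preserves convexity. We have $\mathcal B(0,0)=0$ and $\mathcal B(z-g,z+\mu-g)=z$. It follows that $\mathcal Ss_0\ge s_0$, and Lemma 2 gives $\mathcal Ss_{\bar\kappa}\le s_{\bar\kappa}$.

Hence $\mathcal S^ms_0$ increases to a convex fixed point $u_-$, and $\mathcal S^ms_{\bar\kappa}$ decreases to a convex fixed point $u_+\ge u_-$. Every fixed point between $s_0$ and $s_{\bar\kappa}$ lies between these two.

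The function $\delta=u_+-u_-$ is continuous and vanishes at $\pm\infty$. Suppose that its maximum is positive, and let $z$ be its largest maximizer. Then $u_+(z)>0$. Since $u_+$ is convex and tends to $0$ at $-\infty$, we get $u_+(z+\mu-g)>u_+(z-g)$. As $f'(0)=0$, the maximizer $\rho$ in $\mathcal Su_+(z)$ is positive. Using the same $\rho$ in $\mathcal Su_-(z)$ gives
$$\delta(z)\le(1-\rho)\delta(z-g)+\rho\,\delta(z+\mu-g)<\delta(z),$$
a contradiction. So $u_+=u_-=:u$.

Fix $z$ and $m$, and let $\lambda=W(T,k)+z$, which is positive for large $T$. After $m$ slots, $s_0(Z_m)\le U_\lambda(h)\le s_{\bar\kappa}(Z_m)$. Applying (4) $m$ times and using (8), we obtain
$$\mathcal S^ms_0(z)-o(1)\le U_{W(T,k)+z}\le\mathcal S^ms_{\bar\kappa}(z)+o(1).$$
Let $T\to\infty$ and then $m\to\infty$. The convergence is locally uniform because $U_\lambda$ is $1$-Lipschitz in $\lambda$. ∎

## Appendix B. Proof of Lemma 6

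Since $f''(\alpha)>0$ and $f^*$ is Lipschitz, there is a $K_1$ with $0\le f^*(\mu+y)-g-\alpha y\le K_1y^2$ for all real $y$. Therefore, for any function $w$,
$$0\le\mathcal S(\mathrm{id}+w)(z)-z-\mathbb Ew(z+\xi)\le K_1\big(w(z+\mu-g)-w(z-g)\big)^2. \tag{11}$$
Put $v=u-\mathrm{id}$. Then $v(z)\ge\max\{-z,0\}$, and $v(z)\to0$ as $z\to\infty$.

*Lower bound.* Start a random walk at $z\ge0$, with independent steps distributed as $\xi$. It drifts to $+\infty$. Let $p$ be the probability that it ever falls below $-1$. By (1), the exponential $e^{-(\cdot)/\kappa}$ of the walk is a martingale, and optional stopping gives $p\ge e^{-(z+1+g)/\kappa}$. By (11), $v$ evaluated along the walk is a nonnegative supermartingale. Since $v\ge1$ below $-1$, we get $v(z)\ge p$.

*Upper bound.* Let $m_2=\mathbb Ee^{-2\xi/\kappa}>1$. Choose $C_1$ with $C_1(m_2-1)>K_1e^{2g/\kappa}$, and put
$$w_0(x)=e^{-x/\kappa}-C_1e^{-2x/\kappa}.$$
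Choose $x_0$ with $w_0>0$ on $[x_0-g,\infty)$. For $x\ge x_0$,
$$\mathbb Ew_0(x+\xi)=w_0(x)-C_1(m_2-1)e^{-2x/\kappa},\qquad |w_0(x+\mu-g)-w_0(x-g)|\le e^{(g-x)/\kappa}.$$
By (11), each translate $w(z)=w_0(z-z_1)$ thus satisfies $\mathcal S(\mathrm{id}+w)(z)<z+w(z)$ for $z\ge z_1+x_0$.

Take $z_1$ so large that $v\le w$ on $[z_1+x_0-g,\,z_1+x_0]$. Suppose that $v-w$ has a positive supremum $\delta$ on $[z_1+x_0-g,\infty)$. It is attained at some $z>z_1+x_0$, and there
$$z+v(z)=\mathcal S(\mathrm{id}+v)(z)\le\mathcal S(\mathrm{id}+w)(z)+\delta<z+w(z)+\delta.$$
This is a contradiction. So $v\le w$ for all large $z$, and the bound follows. ∎

## Appendix C. Proof of Lemma 7

If $\epsilon'=1$, the policy earns no prize, so it pays nothing and obtains no success. Assume $\epsilon'<1$, so that $1\le j\le n$. Count time from the given state, and put $\beta'=1-\epsilon'$ and $\Lambda'=\ln(1/\epsilon')$. Constants depend only on $f$ and $c_0$.

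Let $\mathbb E^0$ denote expectation given failure. Let $\sigma_t$ be the probability that $X_t=1$ given the past and failure. Let $\epsilon_t$ be the failure probability given the first $t$ outcomes. On these outcomes, the conditioned law has density $\epsilon_t/\epsilon'$ with respect to the original law. For any stopping time $\tau\le n$, the chain rule therefore gives
$$\mathbb E^0\sum_{t\le\tau}D(\sigma_t\|\rho_t)+\mathbb E^0\ln(1/\epsilon_\tau)=\Lambda'. \tag{12}$$

*Step 1: the conditioned law is cheap.* Let $Y$ be the indicator that the requirement is met, and let $\rho_t^Y=\Pr\{X_t=1\mid X_1,\dots,X_{t-1},Y\}$. The mean of $\rho_t^Y$ given the past is $\rho_t$. By (3) and the chain rule for both values of $Y$,
$$\mathbb E\sum_tf(\rho_t^Y)\le\mathbb E\sum_tf(\rho_t)+KH(\beta').$$
The law given $Y=1$ is generated by a policy that never fails. So the left side is at least $\beta'W(n,j)+\epsilon'\,\mathbb E^0\sum_tf(\sigma_t)$. The $\lambda$-policy pays at most $\beta'W(n,j)$, since it does at least as well as the coin toss. As $H(\beta')\le\epsilon'(1+\Lambda')$,
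$$\mathbb E^0\sum_tf(\sigma_t)\le K(1+\Lambda'). \tag{13}$$

*Step 2: a negative surplus forces a small bid.* Choosing $\rho=1$ or $\rho=0$ in the recursion for $W$ shows that a successful slot raises $Z$ by at most $f(1)$, and that an unsuccessful one does not raise it. If $\rho_t>0$, the first-order condition and (5) give
$$f'(\rho_t)\le U_\lambda(h1)-U_\lambda(h0)\le\bar\kappa\, e^{(Z_{t-1}+f(1))/\bar\kappa}.$$
Let $\phi=s_{d\bar\kappa}$, with $\phi(-\infty)=\phi'(-\infty)=0$. Since $f'(\rho)\ge f(\rho)/\rho$, assumption (10) yields
$$\rho_t\le C\min\{1,e^{Z_{t-1}/(d\bar\kappa)}\}\le2C\phi'(Z_{t-1}). \tag{14}$$

*Step 3: a drift estimate.* Consider a state $(n',j')$ with $-\infty<Z\le\lambda/2$. If $j'<n'$, Lemma 4 gives
$$\Delta_{n'-1}(j')\ge W(n'-1,j')/j'\ge W(n',j')/T\ge c_0/2.$$
An unsuccessful slot then lowers $Z$ by at least $f^*(c_0/2)>0$. If $j'=n'$, it sends $Z$ to $-\infty$.

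Since $\ln\phi'$ is Lipschitz, the conditional drift of $\phi(Z)$ under $\mathbb E^0$ at such a state is at most
$$\big(C_1\sigma_t-c_1(1-\sigma_t)\big)\phi'(Z_{t-1})$$
for some $C_1,c_1>0$. The bracket is at most $-c_1/2$ when $\sigma_t$ is below a fixed positive number. Above that number, $f(\sigma_t)$ is bounded away from zero.

Also $0\le\phi'\le1$, and $\phi(Z)$ never rises by more than $f(1)$. Hence, in every state,
$$\mathbb E^0[\phi(Z_t)-\phi(Z_{t-1})\mid\text{past}]\le-\tfrac{c_1}{2}\phi'(Z_{t-1})+Cf(\sigma_t)+C\,\mathbf 1\{Z_{t-1}>\lambda/2\}. \tag{15}$$

*Step 4: summation.* Lemma 3 gives $Z_0\le\bar\kappa(1+\Lambda')$. It also bounds the expected number of slots with $Z_{t-1}>\lambda/2$, given failure, by
$$T\min\{1,e^{1+\Lambda'-c_2T}\},\qquad c_2=c_0/(2\bar\kappa).$$
This is at most $C(1+\Lambda')$. Indeed, either $c_2T\le2(1+\Lambda')$, or it is at most $Te^{-c_2T/2}$.

Sum (15) over $t$ and use $\phi\ge0$, (13) and (14). This gives $\mathbb E^0\sum_t\rho_t\le C(1+\Lambda')$. The variational formula for relative entropy gives
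$$\sigma\le D(\sigma\|\rho)+\ln(1+(e-1)\rho)\le D(\sigma\|\rho)+2\rho.$$
By (12), we conclude that $\mathbb E^0\sum_tX_t=\mathbb E^0\sum_t\sigma_t\le C(1+\Lambda')$. ∎

## Appendix D. Proof of Theorem 3

Let $\lambda$ be the prize from Lemma 1, and let $\beta\ge1/2$. Since $\lambda\beta-V_T(\beta)=U_\lambda\ge0$, Jensen's inequality gives $\lambda\ge V_T(\beta)\ge Tf(\alpha/2)$. Lemma 7 therefore applies with $c_0=f(\alpha/2)$, and this proves the first claim.

For the second claim, we use the notation of Appendix C from the initial state, with $\Lambda=\ln(1/\epsilon)$. We choose, in this order, a small $\eta>0$, a small $\epsilon$, a large integer $m$, and a large $T$. Constants $C$ depend only on $f$ and $\alpha$. Terms $O_\eta(1)$ may also depend on $\eta$, but not on $\epsilon$, $m$ or $T$.

*Step 1: a stopping time.* By the proof of Theorem 2 and (9), $Z_0=\kappa\Lambda+O(1)$. By (5), (8) and the continuity of $(f^*)'$, there is an $R=R(\eta)\ge g+1$ such that
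$$t\le m,\quad Z_{t-1}>R\quad\Longrightarrow\quad|\rho_t-\alpha|\le\eta.$$
For small $\epsilon$ we have $Z_0>R$. Let $\tau$ be the first $t$ with $Z_t\le R$, truncated at $m$. Then $Z_\tau\ge0$.

Let $G$ be the event that $Z_t>R$ for all $t\le m$. Since $2\bar\kappa>\kappa$, we have $\mathbb Ee^{-\xi/(2\bar\kappa)}<1$. So, for small $\eta$, each step up to $\tau$ multiplies $e^{-Z/(2\bar\kappa)}$ in conditional mean by at most some $q<1$ depending only on $f$ and $\alpha$. By Lemma 3,
$$\mathbb E^0[Z_m\mathbf 1_G]\le\epsilon^{-1}\mathbb E\big[Z_me^{1-Z_m/\bar\kappa}\mathbf 1_G\big]\le C\epsilon^{-1}q^m\le1$$
for large $m$. Hence $0\le\mathbb E^0Z_\tau\le R+1$, and (8) gives
$$\mathbb E^0\sum_{t\le\tau}(g-\mu\sigma_t)=\kappa\Lambda+O_\eta(1). \tag{16}$$

*Step 2: the success rate before $\tau$.* Put $N=\mathbb E^0\tau$. For $t\le\tau$, identity (2) and Pinsker's inequality give
$$D(\sigma_t\|\rho_t)\ge D(\sigma_t\|\alpha)-C\eta\ge2(\sigma_t-a)^2+\frac{g-\mu\sigma_t}{\kappa}-C\eta.$$
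Insert this in (12) and use (16). The terms $\Lambda$ cancel, leaving
$$2\,\mathbb E^0\sum_{t\le\tau}(\sigma_t-a)^2+\mathbb E^0\ln(1/\epsilon_\tau)\le C\eta N+O_\eta(1). \tag{17}$$
Since $|x|\le\sqrt\eta+x^2/\sqrt\eta$, it follows that
$$\mathbb E^0S_\tau=\mathbb E^0\sum_{t\le\tau}\sigma_t=\big(a+O(\sqrt\eta)\big)N+O_\eta(1).$$
By (2), $g-\mu a=\kappa D(a\|\alpha)$. So (16) becomes
$$\Lambda=\big(D(a\|\alpha)+O(\sqrt\eta)\big)N+O_\eta(1).$$

*Step 3: the successes after $\tau$.* Apply Lemma 7 at the state reached at time $\tau$, and then use (17):
$$\mathbb E^0[S_T-S_\tau]\le C\big(1+\mathbb E^0\ln(1/\epsilon_\tau)\big)\le C\eta N+O_\eta(1).$$
Combining the last three displays,
$$M_T(\epsilon)=\Big(\frac{a}{D(a\|\alpha)}+O(\sqrt\eta)\Big)\Lambda+O_\eta(1).$$
Divide by $\Lambda$. Let $T\to\infty$, then $\epsilon\to0$, and finally $\eta\to0$. ∎
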